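# A Bai–Yin law for random inner-product kernel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a $p\times n$ matrix with i.i.d. entries of mean zero and variance one, where $p/n\to\gamma\in(0,\infty)$. Let $K$ have zero diagonal and off-diagonal entries $n^{-1/2}k(X_i^TX_{i'}/\sqrt n)$. For a polynomial $k$ of degree $D\ge2$ with Gaussian mean zero, we find the necessary and sufficient condition on the entries for $\|K\|$ to converge in probability to a finite constant. For $D=2$ it is a finite fourth moment. For $D\ge3$ it is a tail condition on the product of two entries, with critical exponent $6D/(D+1)$. Thus six moments suffice in every degree, whereas the theorem of Fan and Montanari assumes a symmetric law with moments of all orders. Under our condition we also locate the whole limiting spectrum. Sufficiency extends to centered kernels of growth $O(|t|^D)$ and polynomially growing variation, provided that the kernel is locally absolutely continuous or the entries are nonlattice.

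## 1. Introduction

Let $x$ be a real random variable with $\mathbb Ex=0$ and $\mathbb Ex^2=1$. Let $X\in\mathbb R^{p\times n}$ have independent entries $x_{ij}$ distributed as $x$, and rows $X_1,\dots,X_p$. For $k:\mathbb R\to\mathbb R$, the inner-product kernel matrix $K\in\mathbb R^{p\times p}$ is defined by

$$K_{ii'}=\frac1{\sqrt n}\,k\Big(\frac{X_i^TX_{i'}}{\sqrt n}\Big)\quad(i\ne i'),\qquad K_{ii}=0 .$$

We keep $k$ and the law of $x$ fixed, and let $n\to\infty$ through all integers with $p=p(n)$ and $p/n\to\gamma\in(0,\infty)$. We ask how heavy the tails of $x$ can be before $\|K\|$ ceases to converge.

The question arises in covariance estimation. When $k$ is a thresholding rule, $\|K\|$ is the off-diagonal error of the sample covariance thresholded at the noise level $n^{-1/2}$. It also sets the null value in covariance thresholding for sparse PCA [6, 11]. The usual rules are not continuously differentiable, and data need not be symmetric or light-tailed.

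For sample covariance matrices the answer is classical. The largest eigenvalue has a finite almost sure limit exactly when $\mathbb Ex^4<\infty$ [22, 2], and convergence in probability is governed by the condition $t^4\mathbb P[|x|>t]\to0$ [20]. For heavier, regularly varying tails, the largest entries of $X$ determine the top eigenvalues [1].

For nonlinear $k$, Cheng and Singer [5] found the limiting spectral measure, and their result was extended in [7, 17, 8]. Fan and Montanari [11, Theorem 2.6] proved that for polynomial $k$, the norm of $K$ minus an explicit matrix of rank at most two converges to the edge of that measure. They assume that $x$ is symmetric and that $\mathbb E|x|^q\le q^{Cq}$ for all $q\ge 2$. For Gaussian entries they also treat odd $C^1$ kernels.

Kogan, Nandy and Huang [14] treat $p\asymp n^\ell$. Their results cover a multilinear model under the same moment bound, and a class of analytic kernels with Rademacher entries. Liao, Couillet and Mahoney [16] give a formula for outliers with sub-exponential entries. General norm bounds with logarithmic factors appear in [18, 13], and the global spectrum of a related model with heavy-tailed weights is studied in [12]. To our knowledge, the moment threshold for the norm has not been determined for any nonlinear kernel.

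We determine it for every polynomial kernel (Theorem 2.4). From degree three on, the obstruction is a pair of large entries in one column of $X$, and the critical exponent is $6D/(D+1)$. Under the resulting condition we identify the limit of the whole spectrum, for a class of kernels that includes soft thresholding and, for nonlattice data, hard thresholding (Theorem 2.7).

Section 2 states the results and outlines the argument. Sufficiency is proved in Sections 3–6 and necessity in Section 7. Appendix A contains the concentration inequalities.

## 2. Main theorems and discussion

### 2.1. Background and statement of results

Let $\xi,\xi'$ be independent standard normal variables, and let $h_d$ be the orthonormal Hermite polynomials. Put $a_d(f)=\mathbb E[f(\xi)h_d(\xi)]$ and

$$a_d=a_d(k),\qquad a=a_1,\qquad \nu=\mathbb Ek(\xi)^2,\qquad b=\nu-a^2 .$$

**Definition 2.1.** Let

$$\Phi(\theta)=\theta+\frac{\gamma b}{\theta}+\frac{\gamma a^2}{\theta-a\gamma}.$$

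For $z\in\mathbb C^+$, the equation

$$z=\Phi(-1/m)\tag{1}$$

has a unique solution $m=m(z)\in\mathbb C^+$. It is the Stieltjes transform of a compactly supported probability measure $\mu$ [5]. We write $\|\mu\|=\max\{|\lambda|:\lambda\in\operatorname{supp}\mu\}$.

**Definition 2.2.** For real $D\ge2$, put $\alpha=6D/(D+1)\in[4,6)$, and let $x'$ be an independent copy of $x$. Condition $(M_D)$ holds if $\mathbb Ex^4<\infty$ and

$$\lim_{t\to\infty}t^{\alpha}\,\mathbb P\big[\,|xx'|>t,\ \max(|x|,|x'|)\le t^{2/3}\big]=0.\tag{2}$$

**Remark 2.3.** We have

$$\mathbb E|x|^\alpha<\infty\ \Longrightarrow\ (2)\ \Longrightarrow\ \mathbb P[|x|>t]=o(t^{-\alpha}).$$

The first implication follows from $\mathbb E|xx'|^\alpha<\infty$. For the second, the probability in (2) is at least $\mathbb P[t^{1/2}<|x|\le t^{2/3}]^2$. Hence $\mathbb P[u<|x|\le u^{4/3}]=o(u^{-\alpha})$, and we sum over $u,u^{4/3},u^{16/9},\dots$. Thus $(M_2)$ just says $\mathbb Ex^4<\infty$, while for $D>2$ condition $(M_D)$ just says (2).

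Our main result is the following.

**Theorem 2.4.** *Let $k$ be a polynomial of degree $D\ge2$ with $\mathbb Ek(\xi)=0$, and let $\mathbb Ex=0$, $\mathbb Ex^2=1$. The following are equivalent:*

1. *$(M_D)$ holds.*
2. *$\|K\|$ converges in probability to a finite constant.*
3. *$\mathbb P[\|K\|>C_0]\to0$ for some constant $C_0$.*

This follows from Remark 2.3 and Theorems 2.7 and 2.8 below, which allow more general kernels.

**Assumption 2.5.** For some real $D\ge2$ and some $C>0$:

1. $|k(t)|\le C(1+|t|)^D$, $\mathbb Ek(\xi)=0$ and $\nu>0$.
2. The total variation of $k$ on $[-T,T]$ is at most $CT^C$ for all $T\ge1$.
3. Either $k$ is locally absolutely continuous, or $x$ is nonlattice, meaning that $|\mathbb Ee^{\mathrm isx}|<1$ for all $s\ne0$.

Write $\kappa_3=\mathbb Ex^3$, $\kappa_4=\mathbb Ex^4$, $c_2=a_2/\sqrt2$ and $c_3=a_3\kappa_3^2/\sqrt6$. For $Y,Z\in\mathbb R^n$ put

$$[Y,Z]=Y^TZ/\sqrt n,\qquad v(Y)=(\|Y\|^2-n)/\sqrt n .$$

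**Definition 2.6.** With $V=(v(X_i))_{i\le p}$, let

$$\tilde R=\frac{c_2}n(V\mathbf 1^T+\mathbf 1V^T)+\frac{c_3}n\mathbf 1\mathbf 1^T,\qquad \tilde K=K-\tilde R .$$

Consider the real roots $\theta\notin\{0,a\gamma\}$ of

$$\theta^2-\gamma c_3\theta-\gamma^2c_2^2\Big(\kappa_4-1+\frac{a\gamma\kappa_3^2}{\theta-a\gamma}\Big)=0\tag{3}$$

that satisfy $\Phi'(\theta)>0$, counted with multiplicity. Let $\mathcal O$ be the multiset of their images $\Phi(\theta)$.

**Theorem 2.7.** *Suppose that Assumption 2.5 and $(M_D)$ hold. Then the following statements hold in probability.*

1. *The spectrum of $\tilde K$ converges to $\operatorname{supp}\mu$ in Hausdorff distance. In particular, $\|\tilde K\|\to\|\mu\|$.*
2. *For each sufficiently small $\varepsilon>0$, the number of eigenvalues of $K$ at distance more than $\varepsilon$ from $\operatorname{supp}\mu$ tends to $|\mathcal O|$, and these eigenvalues converge to the points of $\mathcal O$. Consequently $\|K\|\to\max\{|\lambda|:\lambda\in\operatorname{supp}\mu\cup\mathcal O\}$.*

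*Both statements hold almost surely if $\mathbb E|x|^\alpha<\infty$ and the matrices $X$ are corners of one infinite i.i.d. array. If all moments of $x$ are finite, they hold almost surely under any coupling.*

**Theorem 2.8.** *Let $k$ be measurable, and suppose that $\mathbb P[\|K\|>C_0]\to0$ for some $C_0$.*

1. *If $|k(t)|\to\infty$ as $|t|\to\infty$, then $t^4\mathbb P[|x|>t]\to0$.*
2. *If $|k(t)|\ge c|t|^D$ for all large $|t|$, with $c>0$ and $D>2$, then (2) holds.*
3. *If $k$ is a polynomial of degree two with $\mathbb Ek(\xi)=0$, then $\mathbb Ex^4<\infty$.*

**Corollary 2.9.** *Let $\mathbb Ex^4<\infty$ and $\mathbb Ex^3=0$. Let $k(t)=\operatorname{sign}(t)(|t|-\tau)_+$, or let $k(t)=t\mathbb 1\{|t|>\tau\}$ with $x$ nonlattice. Then $\|K\|\to\|\mu\|$ almost surely along the corners of an infinite array.*

*Proof.* Apply Theorem 2.7 with $D=2$. Here $c_2=c_3=0$, so $\tilde R=0$. ∎

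### 2.2. Discussion

The exponent comes from a count. There are about $n^3$ products $x_{ij}x_{i'j}$ of two entries in a common column. Such a product creates an entry of $K$ of order one when it reaches $n^{1/2+1/(2D)}=n^{3/\alpha}$. For example, normalized Student data with five degrees of freedom satisfy $(M_D)$ for $D=2,3,4$ and violate it for $D\ge5$.

Condition (2) is sensitive to logarithms. If $\mathbb P[|x|>t]\sim t^{-\alpha}(\log t)^{-c}$, summing over dyadic values of $|x|$ in $[t^{1/3},t^{2/3}]$ shows that the expression in (2) has order $(\log t)^{1-2c}$. So (2) holds exactly when $c>1/2$, and both implications in Remark 2.3 are strict. We do not determine the exact condition for almost sure convergence.

When $\kappa_3=0$, $\tilde R$ is the matrix of [11], so Theorem 2.7(1) contains Theorem 2.6 and Conjecture 2.12 of that report. The roots of (3) are then $\pm a_2\gamma\sqrt{(\kappa_4-1)/2}$, and their images under $\Phi$ are the locations given in [16, Corollary 1]. For $a=0$ they are also those of [11, Conjecture 2.13].

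Assumption 2.5(3) cannot be omitted. Take Rademacher entries, $k=\operatorname{sign}$ and $n\equiv3\pmod4$, so that $\tilde R=0$. Put $\chi_i=\prod_jx_{ij}$. The variables $\chi_i\chi_{i'}\operatorname{sign}(X_i^TX_{i'})$, $i<i'$, are pairwise independent with mean $-2^{1-n}\binom{n-1}{(n-1)/2}$. Hence $\chi^TK\chi/p\to-\gamma\sqrt{2/\pi}$ in probability. On the other hand, the free convolution formula for $\mu$ [11, Proposition 2.11] gives $\operatorname{supp}\mu\subset[-a-2\sqrt{\gamma b},\infty)$. So $K$ has an outlier when $\gamma$ is large.

### 2.3. Outline of proof

The proof of Theorem 2.7 has three steps.

1. We expand the integral operator with kernel $k([Y,Z])$, suitably truncated, to precision $o(n^{-1/2})$ in operator norm. This is an operator version of Esseen's expansion [10], and it needs only four moments.
2. We locate the spectrum of a matrix with truncated entries and smoothed kernel. The formula for an eigenvector coordinate in terms of a minor, used in [9], shows that the expected number of eigenvalues in an interval off the support is at most a constant times the expected number near its endpoints. We iterate this inequality as in Widman's hole-filling argument [21].
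3. We compare the two matrices in norm. Step 1 handles most rows. Rows containing a very large entry, and very large inner products, are treated separately.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-c})$ for every $c$. A quantity is $o(1)$ w.o.p. if, for each $\varepsilon>0$, its modulus is at most $\varepsilon$ w.o.p. Constants $C,c$ may change from line to line. We write $X_0$ for an additional independent row.

## 3. Expansion of the kernel as an integral operator

For a kernel $g(Y,Z)$, let $T_g$ be its integral operator on $L^2$ of the law of $X_0$, and put $\|g\|_{\rm op}=\|T_g\|$. The kernel $[Y,Z]$ gives the operator $n^{-1/2}\Pi$, where $\Pi$ is the projection onto linear functions. For $n^{1/3}\le A\le n^{1/2}$, define

$$\mathcal L_f(Y,Z)=a_0(f)+a_1(f)[Y,Z]+\frac1{\sqrt n}\Big(\frac{a_2(f)}{\sqrt2}\big(v(Y)+v(Z)\big)+\frac{a_3(f)\kappa_3^2}{\sqrt6}\Big),$$

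$$\mathcal R_f(Y,Z)=\big(f([Y,Z])-\mathcal L_f(Y,Z)\big)\,\mathbb 1\{\|Y\|_\infty,\|Z\|_\infty\le A\}.$$

Let $|df|$ denote the variation measure of $f$, so that $|f(t)-f(s)|\le|df|([s,t])$.

**Proposition 3.1.** *Let $\mathbb Ex^4\le C_4$. Let $f=f_n$ vanish outside $[-2\log^2n,2\log^2n]$ and have total variation at most $n^{o(1)}$.*

1. *If $f\in C^2$, then $\|\mathcal R_f\|_{\rm op}\le n^{o(1)}A/n+C\|f''\|_\infty/n$, uniformly over such laws of $x$.*
2. *Fix the law of $x$. For some $\Lambda=\Lambda(C_4)>0$, and for every fixed $\Lambda>0$ if $x$ is nonlattice,*

$$\|\mathcal R_f\|_{\rm op}\le n^{o(1)}\frac An+\frac{C}{\Lambda\sqrt n}\int e^{-u^2/4}\,|df|(u),$$

*with $C$ independent of $\Lambda$.*

We first treat $e_\omega(t)=e^{\mathrm i\omega t}$.

**Lemma 3.2.** *For $\Lambda$ as above, $\int_{|\omega|\le\Lambda\sqrt n}\|\mathcal R_{e_\omega}\|_{\rm op}\,d\omega\le C_\Lambda A/n$. For $\Lambda=\Lambda(C_4)$, the constant depends only on $C_4$.*

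*Proof.* Put $s=\omega/\sqrt n$. The kernel $e_\omega([Y,Z])$ gives the operator $\mathsf T^{\otimes n}$, where $\mathsf T$ has kernel $e^{\mathrm isxx'}$. Also $a_d(e_\omega)=(\mathrm i\omega)^de^{-\omega^2/2}/\sqrt{d!}$.

With four independent copies of $x$,

$$\|\mathsf T\|^4\le\operatorname{Tr}(\mathsf T\mathsf T^*)^2=\mathbb E\cos\big(s(x_1-x_2)(x_3-x_4)\big).$$

The right side is at most $1-s^2$ for $|s|\le\Lambda(C_4)$. It also equals $\mathbb E|\phi_x(s(x_3-x_4))|^2$, where $\phi_x$ is the characteristic function of $x$. So it is below $1$ for all $s\ne0$ if $x$ is nonlattice. In both cases $\|\mathsf T^{\otimes n}\|\le e^{-c_\Lambda\omega^2}$ for $|s|\le\Lambda$, and the range $|\omega|>n^{1/10}$ is negligible.

Now let $|\omega|\le n^{1/10}$. We show that $\|\mathcal R_{e_\omega}\|_{\rm op}\le C(1+\omega^6)e^{-\omega^2/2}A/n$. Let $\mathsf E$ be the projection onto constants, and write

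$$\mathsf T=\varphi\mathsf E+\mathsf B+\mathsf B'+\mathsf C,\qquad \varphi=\mathbb Ee^{\mathrm isxx'},\qquad \mathsf C=(1-\mathsf E)\mathsf T(1-\mathsf E).$$

Here $\mathsf B$ and $\mathsf B'$ have kernels $\beta(x)$ and $\beta(x')$, with $\beta(x)=\mathbb E_{x'}e^{\mathrm isxx'}-\varphi$. Taylor's theorem gives $\|\beta\|_2\le Cs^2$, $\|\mathsf C-\mathrm is\,x\otimes x\|\le Cs^2$, and

$$\varphi^n=e^{-\omega^2/2}\Big(1+\frac{(\mathrm i\omega)^3\kappa_3^2}{6\sqrt n}+O\Big(\frac{1+\omega^6}n\Big)\Big).$$

Expand $\mathsf T^{\otimes n}$, and group the terms having $i,j,l$ factors $\mathsf B,\mathsf B',\mathsf C$ respectively. Each term maps one subspace of the Hoeffding decomposition into one other, and vanishes on the remaining subspaces. At most $2^{j+l}n^i$ terms of a group share a domain, and at most $2^{i+l}n^j$ share a range. By the Schur test, the group has norm at most

$$2^{i+j+l}(\sqrt n\|\beta\|_2)^{i+j}\|\mathsf C\|^l|\varphi|^{n-i-j-l}\le|\varphi|^n\Big(\frac{C(1+\omega^2)}{\sqrt n}\Big)^{i+j+l}.$$

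The groups with $i+j+l\ge2$ are therefore within the claimed error. The group $(0,0,0)$ gives the constant terms of $\mathcal L_{e_\omega}$. The terms of the group $(0,0,1)$ act on orthogonal subspaces, and their sum is $\varphi^{n-1}(\mathrm is\Pi+O(s^2))$. This gives the linear term.

The group $(1,0,0)$ has kernel $\varphi^{n-1}\sum_j\beta(y_j)$. Write $\beta(x)=-\frac{s^2}2(x^2-1)+\rho(x)-\mathbb E\rho(x)$, where $|\rho(x)|\le C\min(|sx|^3,|sx|^2)$. The first part sums to $-\omega^2v(Y)/(2\sqrt n)$, as required. Put $\rho_A(x)=\rho(x)\mathbb 1\{|x|\le A\}$. On $\{\|Y\|_\infty\le A\}$, the rest sums to

$$\sum_j\big(\rho_A(y_j)-\mathbb E\rho_A(x)\big)-n\,\mathbb E[\rho(x);|x|>A].$$

Its $L^2$ norm is at most $C\sqrt n|s|^3A+Cns^2A^{-2}\le C(1+|\omega|^3)A/n$. The group $(0,1,0)$ is the transpose. ∎

*Proof of Proposition 3.1.* Put $\Omega=\Lambda\sqrt n$. If $F$ is continuous and integrable with Fourier transform supported in $[-\Omega,\Omega]$, then Fourier inversion and Lemma 3.2 give

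$$\|\mathcal R_F\|_{\rm op}\le C_\Lambda\|F\|_{L^1}A/n.\tag{4}$$

Let $J(t)=c(\sin(t/4)/t)^4$ be normalized to a probability density, and let $f_\Omega$ be the convolution of $f$ with $\Omega J(\Omega\,\cdot)$. By (4), $\|\mathcal R_{f_\Omega}\|_{\rm op}\le n^{o(1)}A/n$. Part (1) follows because $\|f-f_\Omega\|_\infty\le C\|f''\|_\infty/\Omega^2$.

For part (2), let $\Psi$ be the convolution of $(1+t^2)^{-1}$ with the Fejér kernel. Then $\Psi(t)\asymp(1+t^2)^{-1}$, and its Fourier transform is supported in $[-1,1]$. Since $\int_{|y|\ge|t|}J\le C\Psi(t)$,

$$|f(t)-f_\Omega(t)|\le F(t):=C\int\Psi(\Omega(t-u))\,|df|(u),\qquad \|F\|_{L^1}\le n^{-1/2+o(1)}.$$

If $|g|\le g'$ pointwise, then $\|g\|_{\rm op}\le\|g'\|_{\rm op}$. Also $\|\mathcal L_h\|_{\rm op}\le|a_0(h)|+Cn^{-1/2}\|h\|_{L^1}$ for any $h$. Together with (4), these facts give

$$\|\mathcal R_{f-f_\Omega}\|_{\rm op}\le\|\mathcal R_F\|_{\rm op}+\|\mathcal L_F\|_{\rm op}+\|\mathcal L_{f-f_\Omega}\|_{\rm op}\le2\,\mathbb EF(\xi)+n^{-1+o(1)}.$$

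Finally, splitting at $|\xi-u|=1$ shows that $\mathbb E\Psi(\Omega(\xi-u))\le C\Omega^{-1}e^{-u^2/4}+C\Omega^{-2}$. ∎

## 4. Row estimates for a regularized matrix

In Sections 4–6 we work under the hypotheses of Theorem 2.7. Fix a small $\delta>0$. In an exponent $C\delta$, the constant $C$ is always numerical, and we choose $\delta$ so that all such exponents are below $1/100$.

Let $\hat x$ be $x\mathbb 1\{|x|\le n^\delta\}$, recentered and rescaled to variance one. For large $n$,

$$|\hat x|\le2n^\delta,\qquad \mathbb E(x-\hat x)^2\le Cn^{-2\delta},\qquad \mathbb E(x-\hat x)^4\to0 .$$

A hat on a vector or on $X$ denotes this operation applied entrywise.

Put $L=\log^2n$ and $k^L=k\mathbb 1_{[-L,L]}$. Convolve $k^L$ with a fixed smooth probability density rescaled to $[-n^{-\delta},n^{-\delta}]$, and subtract the Gaussian mean of the result, which is $O(n^{-\delta})$. Call this function $f=f_n$. It satisfies

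$$\|f^{(j)}\|_\infty\le n^{j\delta+o(1)}\quad(0\le j\le4),\qquad |f(t)|\le C(1+|t|)^D.$$

Moreover, $f_n(t_n)\to k(t)$ whenever $t_n\to t$ and $k$ is continuous at $t$. Hence $f(\xi)\to k(\xi)$ in $L^2$.

Define $\hat K$ and $\hat R$ in the same way as $K$ and $\tilde R$, using $f$ and $\hat X$. Let $H$ be $\hat K-\hat R$ with its diagonal set to zero. **In this section and the next, we write $X$ for $\hat X$.** Then

$$\sqrt n\,H_{ii'}=a_1(f)[X_i,X_{i'}]+r(X_i,X_{i'})\quad(i\ne i'),\qquad \|r\|_{\rm op}\le n^{-3/5},\tag{5}$$

where $r(Y,Z)=f([Y,Z])-\mathcal L_f(Y,Z)$. The bound is Proposition 3.1(1) with $A=n^{1/3}$, since adding a constant to $f$ does not change $r$.

Let $S=XX^T/n$. Latała's bound $\mathbb E\|X\|\le C\sqrt n$ for bounded fourth moments [15] and Talagrand's convex concentration inequality [4] give $\|S\|\le C$ w.o.p. Let $\mathcal T$ be the set of $Y$ with $\|Y\|_\infty\le2n^\delta$ and $|\|Y\|^2-n|\le n^{2/3}$. Call $Y,Z$ *nearly orthogonal* if $|Y^TZ|\le n^{2/3}$. By Hoeffding's inequality, w.o.p. the rows lie in $\mathcal T$, are pairwise nearly orthogonal, and satisfy $|v(X_i)|\le n^{C\delta}$. In particular $\|\hat K-H-\hat R\|\to0$ almost surely.

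We will use the following estimate for nearly orthogonal $Y,Z\in\mathcal T$. If the derivatives of $F(t_1,t_2)$ of orders one to three are bounded by $n^{C\delta}(1+|t_1|+|t_2|)$, then

$$\mathbb EF([Y,X_0],[Z,X_0])=\mathbb EF(\xi,\xi')+O(n^{-1/4}).\tag{6}$$

Indeed, Lindeberg replacement by Gaussians costs $n^{-1/2+C\delta}$, and replacing the covariance by the identity costs $n^{-1/3+C\delta}$. The same proof applies to functions of one variable, and after setting two coordinates of $Y$ and $Z$ to zero.

A prime on a matrix or vector denotes deletion of the index $p$. Let $w=(H_{ip})_{i<p}$ and $s=(S_{ip})_{i<p}$, and let $\mathbb E_p$ be expectation over $X_p$.

**Lemma 4.1.** *With errors in operator norm, w.o.p.*

$$n\mathbb E_pww^T=bI+a^2S'+o(1),\qquad n\mathbb E_pws^T=aS'+o(1),\qquad n\mathbb E_pss^T=S'.$$

*Let a matrix $B$ and a vector $y$ be determined by $X_1,\dots,X_{p-1}$. Then w.o.p. each of $w^TBw$, $w^TBs$ and $s^TBs$ is within $n^{-1/3}\|B\|$ of its conditional mean, and $w^Ty$ is within $n^{-1/2+C\delta}\|y\|$ of its conditional mean.*

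*Proof.* Put $\phi_Y=r(Y,\cdot)$ and $f_1(t)=f(t)-a_1(f)t$. For $Y\in\mathcal T$, the function $\phi_Y$ differs from $f_1([Y,\cdot])$ by $O(n^{-1/3})$ in $L^2$. By (6), $\|\phi_Y\|^2=b+o(1)$, and $\langle\phi_Y,\phi_Z\rangle=O(n^{-1/4})$ for nearly orthogonal $Y,Z\in\mathcal T$.

The kernel $\langle\phi_Y,\phi_Z\rangle$ gives the operator $T_r^2$. Restricting it to nearly orthogonal pairs in $\mathcal T$ changes the operator norm by less than any power of $n$. Apply Lemma A.1 to the restricted kernel, with $M=Cn^{-1/4}$ and $\sigma=\sup_{Y\in\mathcal T}\|T_r\phi_Y\|\le Cn^{-3/5}$. It shows that the Gram matrix of the $\phi_{X_i}$ is $bI+o(1)$ w.o.p.

For $Y\in\mathcal T$, Taylor expansion in $x_{0j}$ gives

$$\mathbb E[\phi_Y(X_0)x_{0j}]=\frac{y_j}{\sqrt n}\,\mathbb Ef_1'([Y,X_0])+O(n^{-1+C\delta}).$$

Since $\mathbb Ef_1'(\xi)=0$, (6) yields $\|\Pi\phi_Y\|^2\le Cn^{-1/2}$. Inequality (14) of the appendix, applied to $\Pi\phi_{X_i}\mathbb 1\{X_i\in\mathcal T\}$ with $q=\log^2p$, shows that the Gram matrix of the $\Pi\phi_{X_i}$ is $o(1)$ w.o.p. The linear functions $[X_i,\cdot]$, $i<p$, have Gram matrix $S'$. The three identities now follow from (5).

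For concentration, regard $w$ and $s$ as functions of $Y=X_p\in[-2n^\delta,2n^\delta]^n$, and assume $\|S'\|\le C$. We have

$$\partial_jw_i=n^{-1}f'([X_i,Y])x_{ij}-\sqrt2\,a_2(f)n^{-3/2}y_j,\qquad \partial_js_i=x_{ij}/n .$$

Both vectors thus have norm at most $n^{C\delta}$ and Jacobian of norm at most $n^{-1/2+C\delta}$. Their derivatives $\partial_j^2$ have norm at most $n^{-1+C\delta}$. Apply Lemma A.2 to the real and imaginary parts of each form. ∎

Let $G=(H-z)^{-1}$. As an exception to the prime convention, let $G'=(H'-z)^{-1}$.

**Lemma 4.2.** *There is a measure $\mu_S\le C\mu$ whose Stieltjes transform $m_S$ satisfies*

$$m(z+\gamma bm+a^2m_S)=-1,\qquad m_S=\gamma m(1-am_S)\tag{7}$$

*on $\mathbb C\setminus\operatorname{supp}\mu$. For $\varphi\in C_0(\mathbb R)$ and $z\in\mathbb C^+$, the following limits hold w.o.p.:*

$$\tfrac1p\operatorname{Tr}\varphi(H),\ \tfrac1p\operatorname{Tr}\varphi(H')\to\int\varphi\,d\mu,\qquad G_{pp}\to m(z),$$

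$$w^T\varphi(H')w\to\int\varphi\,d(\gamma b\mu+a^2\mu_S),\qquad w^T\varphi(H')s\to a\int\varphi\,d\mu_S .$$

*Proof.* Fix $z\in\mathbb C^+$. The matrix $G-G'\oplus0$ has rank one and bounded norm. So $\operatorname{Tr}G$ and $\operatorname{Tr}SG$ differ from $\operatorname{Tr}G'$ and $\operatorname{Tr}S'G'$ by $O(1+\|S\|)$. By (15), all four traces are within $o(n)$ of their means w.o.p.

The Schur complement formula gives

$$G_{pp}=-(z+w^TG'w)^{-1},\qquad (GS)_{pp}=G_{pp}(S_{pp}-w^TG's).$$

Insert Lemma 4.1 and take expectations. By exchangeability, every limit point of $(p^{-1}\mathbb E\operatorname{Tr}G,\ n^{-1}\mathbb E\operatorname{Tr}SG)$ solves (7), with first coordinate in $\mathbb C^+$. Eliminating $m_S$ gives (1), so the limit is unique.

The functions $(\cdot-z)^{-1}$, $z\notin\mathbb R$, span a dense subspace of $C_0(\mathbb R)$. Hence $p^{-1}\operatorname{Tr}\varphi(H)\to\int\varphi\,d\mu$ and $n^{-1}\operatorname{Tr}S\varphi(H)\to\int\varphi\,d\mu_S$ for some measure $\mu_S$, and likewise for the minors. Since $0\preceq S\preceq CI$ w.o.p., we have $\mu_S\le C\mu$. So (7) extends by analyticity. The last two limits follow from Lemma 4.1. ∎

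## 5. Locating the spectrum of the regularized matrix

**Proposition 5.1.** *Both conclusions of Theorem 2.7 hold almost surely with $H$ and $H+\hat R$ in place of $\tilde K$ and $K$.*

The proof uses three lemmas.

**Lemma 5.2.** *The map $\lambda\mapsto-1/m(\lambda)$ is a bijection from $\mathbb R\setminus\operatorname{supp}\mu$ onto $\{\theta\in\mathbb R\setminus\{0,a\gamma\}:\Phi'(\theta)>0\}$, with inverse $\Phi$.*

*Proof.* Off the support, (7) gives $m\ne0$ and $(1-am_S)(1+a\gamma m)=1$. So $\theta=-1/m\notin\{0,a\gamma\}$ and $\lambda=\Phi(\theta)$. Differentiation gives $\Phi'(\theta)=m^2/m'>0$.

Conversely, if $\Phi'(\theta)>0$, the local inverse of $\Phi$ preserves the upper half-plane. By uniqueness in (1), $m=-1/\Phi^{-1}$ there. Thus $m$ extends analytically, with real values, across an interval around $\Phi(\theta)$, and this interval misses the support. ∎

**Lemma 5.3.** *Every $\lambda_0\in(\mathbb R\cup\{\infty\})\setminus\operatorname{supp}\mu$ has a neighborhood that w.o.p. contains no eigenvalue of $H$.*

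*Proof.* Write $m$ and $m_S$ for the values at $\lambda_0$, both zero if $\lambda_0=\infty$. By Lemma 5.2,

$$\vartheta:=\gamma m^2\Big(b+\frac{a^2}{(1+a\gamma m)^2}\Big)<1 .$$

Let $\varepsilon\in(0,1)$ be a small constant, to be chosen in terms of $\lambda_0$. For $0\le t\le t_0$, set

$$I(t)=\{|\lambda-\lambda_0|\le2t_0-t\},\qquad\text{or}\qquad I(t)=\{|\lambda|\ge t_0^{-1}+t\}\ \text{ if }\lambda_0=\infty.$$

Choose $t_0<1$ so small that $I(0)$ misses the support, and $m(\lambda),m_S(\lambda)$ are within $\varepsilon/2$ of $m,m_S$ on it. For $l\ge0$ put

$$I_l=I\Big(\frac{t_0l}{l+1}\Big),\qquad \eta_l=\frac{t_0}{2(l+1)(l+2)},\qquad J_l=I\Big(\frac{t_0l}{l+1}+\eta_l\Big).$$

Thus $I_{l+1}\subset J_l\subset I_l$, with margin $\eta_l$ in both inclusions.

Let $P_l$ be the spectral projection of $H'$ on $I_l$, extended by zero to $\mathbb R^p$. Put $N_l=\operatorname{Tr}P_l$, $A_l=\mathbb EN_l$ and $B_l=\mathbb E\operatorname{Tr}SP_l$. Lemma 4.2 gives $A_0=o(n)$. We prove by induction on $l$ that, for each $c\ge1$ and all large $n$,

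$$A_{l+1}\le(1-\varepsilon^2)A_l+n^{-c},\qquad 0\le l\le\log^2n.\tag{8}$$

All estimates below are uniform in $l$. Constants implicit in $O(\cdot)$ do not depend on $\varepsilon$ or $t_0$.

*Step 1: the resolvent away from $I_l$.* By interlacing and (15), $N_j\le A_j+n^{2/3}$ w.o.p. The induction hypothesis and Lemma 4.1 then give, for $j\le l$,

$$\|P_jw\|^2+\|P_js\|^2\le C(1-\varepsilon^2)^jA_0/n+Cn^{-1/3}.$$

Consequently, w.o.p.,

$$\sum_{j\le l}\eta_{j+1}^{-2}\big(\|P_jw\|^2+\|P_js\|^2\big)=o(1).\tag{9}$$

For $\lambda\in J_l$, let $R_\lambda$ be $(H'-\lambda)^{-1}$ restricted to the eigenvalues outside $I_l$. An eigenvalue in $I_j\setminus I_{j+1}$, with $j<l$, is at distance at least $\eta_{j+1}$ from $\lambda$. By (9), all such eigenvalues together contribute $o(1)$ to $w^TR_\lambda w$ and $w^TR_\lambda s$.

Off $I_0$, the functions $(\cdot-\lambda)^{-1}$ with $\lambda\in J_0$ agree with a relatively compact family in $C_0(\mathbb R)$. Its values on $I_0$ contribute $o(1)$, again by (9). So Lemma 4.2 applies uniformly in $\lambda$. Using (7), we obtain w.o.p., for all $\lambda\in J_l$,

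$$\big|(\lambda+w^TR_\lambda w)^{-1}+m\big|\le\varepsilon,\qquad w^TR_\lambda s=am_S+O(\varepsilon).\tag{10}$$

*Step 2: eigenvector coordinates.* Let $P$ be the spectral projection of $H$ on $J_l$, and put $w_*=P_lw$, $s_*=P_ls$. Let $u=(u',u_p)$ be a unit eigenvector of $H$ with eigenvalue $\lambda\in J_l$. The first $p-1$ eigenvector equations give $(1-P_l)u'=-u_pR_\lambda w$, and the last one reads $\lambda u_p=w^Tu'$. With (10) and $S_{pp}\to1$, this yields

$$u_p=-(m+O(\varepsilon))\,w_*^Tu,\qquad (Su)_p=s_*^Tu+(1-am_S+O(\varepsilon))\,u_p.\tag{11}$$

For any eigenpairs $(\lambda,u)$ of $H$ and $(\lambda',y)$ of $H'$, we have $(\lambda-\lambda')y^Tu'=u_p\,y^Tw$. Summing squares and using (9),

$$\|(1-P)P_{l+1}\|_F\le\|P_{l+1}w\|/\eta_l\le\varepsilon.\tag{12}$$

Hence $\|(1-P)w_*\|\le\varepsilon\|w_*\|+\|(P_l-P_{l+1})w\|$, and likewise for $s$. Now sum (11) over an orthonormal eigenbasis of the range of $P$. The result is

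$$P_{pp}=m^2\|w_*\|^2+O(e),\qquad (SP)_{pp}=-m\,w_*^Ts_*+(1-am_S)P_{pp}+O(e),\tag{13}$$

where

$$e=\varepsilon(\|w_*\|^2+\|s_*\|^2)+\|(P_l-P_{l+1})w\|^2+\|(P_l-P_{l+1})s\|^2.$$

*Step 3: comparison of $P$ with $P_l$.* Lemma 4.1 gives $\|w\|\le C$ w.o.p. By (9) and (11),

$$\|(1-P_l)P\|_F^2=\sum_uu_p^2\,(1+\|R_\lambda w\|^2)\le C\|w_*\|^2/\eta_l^2<1 .$$

Therefore $\operatorname{Tr}P\le N_l$. Together with (12), this gives

$$\|P-P_{l+1}\|_F^2=\operatorname{Tr}P-N_{l+1}+2\|(1-P)P_{l+1}\|_F^2\le N_l-N_{l+1}+2\varepsilon^2N_l .$$

The matrix $P-P_{l+1}$ has rank at most $2N_l$. By Cauchy–Schwarz, the trace norm of $P-P_l$ is thus $O(\varepsilon N_l+\varepsilon^{-1}(N_l-N_{l+1}))$ w.o.p.

*Step 4: averaging.* Multiply (13) by $p$ and take expectations. All quantities are polynomially bounded, so the exceptional events are negligible. By exchangeability, the left sides become $\mathbb E\operatorname{Tr}P$ and $\mathbb E\operatorname{Tr}SP$, which Step 3 compares with $A_l$ and $B_l$. Since $P_l$ does not depend on $X_p$, Lemma 4.1 evaluates the right sides. With $\mathcal D=\varepsilon A_l+\varepsilon^{-1}(A_l-A_{l+1})+n^{-c}$, we find

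$$A_l=\gamma m^2(bA_l+a^2B_l)+O(\mathcal D),\qquad B_l=-a\gamma mB_l+(1-am_S)A_l+O(\mathcal D).$$

The second relation gives $B_l=(1+a\gamma m)^{-2}A_l+O(\mathcal D)$. The first then gives $(1-\vartheta)A_l\le C_1\mathcal D$, with $C_1$ independent of $\varepsilon$. Choosing $\varepsilon\le(1-\vartheta)/(2C_1)$, we get $2\varepsilon A_l\le\mathcal D$. This implies (8).

At $l=\lfloor\log^2n\rfloor$, (8) gives $A_l=O(n^{-c})$ for every $c$. Hence $\operatorname{Tr}P\le N_l=0$ w.o.p. Since $J_l\supset I(t_0)$, the lemma follows. ∎

For a function $g$ on $\mathbb R^n$, let $\mathbf g=(g(X_i))_{i\le p}$. Put $Q(g_1,g_2)=p^{-1}\mathbf g_1^TG\mathbf g_2$.

**Lemma 5.4.** *For $z\in\mathbb C^+$, almost surely, $Q(1,1)\to m$, $Q(1,v)\to0$, and*

$$Q(v,v)\to m_v:=m\Big(\kappa_4-1-\frac{a\gamma m\kappa_3^2}{1+a\gamma m}\Big).$$

*Proof.* Put $\ell(Y)=n^{-1/2}\sum_jy_j$, and let $g_1,g_2\in\{1,\ell,v\}$. By Hoeffding's inequality, $\|\mathbf g_j\|_\infty\le n^{C\delta}$ and $\|\mathbf g_j\|^2\le Cn$ w.o.p. With $\zeta_j=g_j(X_p)-w^TG'\mathbf g_j'$, block inversion gives

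$$\mathbf g_1^TG\mathbf g_2-\mathbf g_1'^TG'\mathbf g_2'=G_{pp}\zeta_1\zeta_2,\qquad (G\mathbf g_2)_p=G_{pp}\zeta_2 .$$

By Lemma 4.1, $\mathbb E|\zeta_j|^2\le C$, and $|\zeta_j|\le n^{C\delta}$ w.o.p. So (15) shows that $Q-\mathbb EQ\to0$ almost surely.

By exchangeability and Lemma 4.2, $\mathbb EQ(g_1,g_2)=m\,\mathbb E[g_1(X_p)\zeta_2]+o(1)$. By (5),

$$\mathbb E_p[g_1(X_p)w_i]=n^{-1}a_1(f)(\Pi g_1)(X_i)+n^{-1/2}(T_rg_1)(X_i).$$

The last term contributes $O(\sqrt n\|r\|_{\rm op})=o(1)$, by Cauchy–Schwarz. Hence

$$\mathbb EQ(g_1,g_2)=m\langle g_1,g_2\rangle-a\gamma m\,\mathbb EQ(\Pi g_1,g_2)+o(1).$$

Now $\Pi1=0$, $\Pi\ell=\ell$ and $\Pi v=(\kappa_3+o(1))\ell$. Also $\langle1,v\rangle=0$, $\langle\ell,v\rangle\to\kappa_3$ and $\langle v,v\rangle\to\kappa_4-1$. Solving these relations gives the claim. ∎

*Proof of Proposition 5.1.* Conclusion (1) follows from Lemma 5.3, compactness of $\mathbb R\cup\{\infty\}$, and the weak convergence in Lemma 4.2.

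For (2) we use the determinant argument of [3]. By (1) and Vitali's theorem, the limits in Lemma 5.4 hold locally uniformly on $\mathbb C\setminus\operatorname{supp}\mu$, almost surely. Thus

$$\frac{\det(H+\hat R-z)}{\det(H-z)}\to\det\left(I+\gamma\begin{pmatrix}c_3&c_2\\c_2&0\end{pmatrix}\begin{pmatrix}m&0\\0&m_v\end{pmatrix}\right)=1+\gamma c_3m-\gamma^2c_2^2mm_v .$$

The limit tends to $1$ at infinity, and $\|H+\hat R\|$ is bounded. By Hurwitz's theorem, the zeros of the limit are real, and the eigenvalues away from the support converge to them with multiplicity. With $\theta=-1/m$, the limit is $\theta^{-2}$ times the left side of (3). Lemma 5.2 identifies its zeros with $\mathcal O$. ∎

## 6. Removing the regularization

We now restore the hats. Convergence in probability does not depend on the coupling, so we take the matrices $X$ to be corners of one infinite array. Let $K^L$ be the kernel matrix of $k^L$ and $X$.

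**Proposition 6.1.** *Almost surely, $\|K^L-\hat K\|\to0$ and $\|\tilde R-\hat R\|\to0$.*

**Proposition 6.2.** *$\|K-K^L\|_F\to0$ in probability, and almost surely if $\mathbb E|x|^\alpha<\infty$.*

We begin with a stability estimate that allows jumps in $k$.

**Lemma 6.3.** *Let $Z\in\mathcal T$ and $\|Y-Z\|\le\eta\sqrt n$, where $n^{-\delta}\le\eta\le1$. Uniformly in $t$ and $j$,*

$$\mathbb E\big|k^L([Y,X_0]+tx_{0j})-f([Z,\hat X_0]+tx_{0j})\big|^2\le n^{o(1)}\eta^{2/3}.$$

*Proof.* Put $\zeta=[Z,\hat X_0]+tx_{0j}$ and $u=\eta^{2/3}$. The two arguments differ by $O(\eta)$ in $L^2$, so they differ by more than $u$ with probability $O(u)$. Otherwise, the two values differ by at most $|dk^L|([\zeta-u,\zeta+u])+Cn^{-\delta}$.

Conditionally on $x_{0j}$, the Berry–Esseen theorem gives $\mathbb P[|\zeta-y|\le u]\le C(u+n^{\delta-1/2})\le Cu$ for every $y$. The variation of $k^L$ and the suprema of $|k^L|$ and $|f|$ are at most $n^{o(1)}$. Fubini's theorem finishes the proof. ∎

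*Proof of Proposition 6.1.* Fix $0<\delta'<\delta/20$. If $D>2$, take $\delta'$ so small that $\alpha(1/2-\delta')>2$.

*Structure of the rows.* The probability that some row or column has two entries above $cn^{2/5}$ in modulus is $O(n^3n^{-16/5})$. By Borel–Cantelli over dyadic blocks of $n$, eventually no row or column has two entries above $n^{2/5}$.

Let $X_i^\circ$ be $X_i$ with such an entry set to zero. Then $X_i=X_i^\circ+\sqrt n\,t_ie_{j_i}$, and the indices $j_i$ with $t_i\ne0$ are distinct. Bernstein's inequality gives $\|X_i^\circ-\hat X_i\|\le Cn^{1/2-\delta}$ w.o.p.

Let $\mathcal E=\{i:|t_i|>n^{-\delta'}\}$. By the strong law of large numbers, almost surely

$$\sum_{i\in\mathcal E}t_i^4\le n^{-2}\sum_{i,j}x_{ij}^4\,\mathbb 1\{|x_{ij}|>n^{1/2-\delta'}\}\to0 .$$

So eventually $|\mathcal E|\le n^{4\delta'}$. If $D>2$, Remark 2.3 and the same dyadic argument show that $\mathcal E$ is eventually empty. The rows outside $\mathcal E$ eventually lie in

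$$\mathcal G=\{Y:\ \|Y\|_\infty\le n^{1/2-\delta'},\ \|Y-\hat Y\|\le2n^{1/2-\delta'},\ \hat Y\in\mathcal T\}.$$

*Rows outside $\mathcal E$.* Put $g(Y,Z)=k^L([Y,Z])-f([\hat Y,\hat Z])$ and $g_{\mathcal G}=g\mathbb 1_{\mathcal G\times\mathcal G}$. We claim that $\|g_{\mathcal G}\|_{\rm op}=o(n^{-1/2})$.

First, $\|\mathcal R_{k^L}\|_{\rm op}=o(n^{-1/2})$ for $A=n^{1/2-\delta'}$. If $x$ is nonlattice, this follows from Proposition 3.1(2) with $\Lambda$ arbitrarily large. If $k$ is locally absolutely continuous, choose $k_1\in C_c^\infty$ with $\int e^{-u^2/4}|k'-k_1'|\,du$ arbitrarily small. Then apply Proposition 3.1(1) to $k_1$ and Proposition 3.1(2) to $k^L-k_1$. The jumps at $\pm L$ have negligible weight.

Next, (5) controls the corresponding remainder for $f$. Finally, we compare the two kernels $\mathcal L$. The coefficient $a_0(k^L)$ is smaller than any power of $n$, and the other coefficients have the same limits. Since $\mathbb E(x-\hat x)^4\to0$, we have $\|v(X_0)-v(\hat X_0)\|_2\to0$ and

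$$\|[Y,Z]-[\hat Y,\hat Z]\|_{\rm op}\le2n^{-1/2}\|x-\hat x\|_2=o(n^{-1/2}).$$

This proves the claim.

Lemma 6.3 gives $\sup_Y\mathbb Eg_{\mathcal G}(Y,X_0)^2\le n^{-\delta'/2}$, and $|g|\le n^{o(1)}$. By Lemma A.1, the $\mathcal E^c\times\mathcal E^c$ block of $K^L-\hat K$ tends to zero in norm almost surely.

*Rows in $\mathcal E$.* Here we may assume $D=2$. Put $\phi_i=g(X_i,\cdot)$. Hoeffding's inequality, conditionally on $X_i$ and $X_l$, gives w.o.p. for all $i,l$

$$\big((K^L-\hat K)^2\big)_{il}=\frac pn\langle\phi_i,\phi_l\rangle+O(n^{-1/3}).$$

It therefore suffices to show that the Gram matrix of $(\phi_i)_{i\in\mathcal E}$ tends to zero in norm.

By Lemma 6.3, $\phi_i(X_0)$ is within $n^{-\delta/3+o(1)}$ in $L^2$ of

$$f([\hat X_i,\hat X_0]+t_ix_{0j_i})-f([\hat X_i,\hat X_0]).$$

To compute $\langle\phi_i,\phi_l\rangle$, delete the coordinates $j_i,j_l$ from the inner products, at a cost of $n^{-1/2+C\delta}$. Then condition on $x_{0j_i},x_{0j_l}$ and apply (6). With $\Xi_t=f(\xi+tx)-f(\xi)$, and since $j_i\neq j_l$ for $i\ne l$, we obtain

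$$\|\phi_i\|^2=\mathbb E\Xi_{t_i}^2+O(n^{-\delta/4}),\qquad \langle\phi_i,\phi_l\rangle=\mathbb E\Xi_{t_i}\,\mathbb E\Xi_{t_l}+O(n^{-\delta/4})\quad(i\ne l).$$

The Gram matrix thus has norm at most

$$\max_{i\in\mathcal E}\mathbb E\Xi_{t_i}^2+\sum_{i\in\mathcal E}(\mathbb E\Xi_{t_i})^2+Cn^{4\delta'-\delta/4}.$$

The last term tends to zero. So does the first, by dominated convergence: $\max_{\mathcal E}|t_i|\to0$, $k$ is almost surely continuous at $\xi$, and $\Xi_t^2\le C(1+\xi^4+x^4)$ for $|t|\le1$.

For the middle term, $F(y)=\mathbb Ef(\xi+y)$ satisfies $|F(y)-F(0)-yF'(0)|\le Cy^2$ for all $y$. This follows from Gaussian smoothing when $|y|\le1$, and from quadratic growth otherwise. Hence $|\mathbb E\Xi_t|\le Ct^2$, and the middle term is at most $C\sum_{\mathcal E}t_i^4\to0$.

*The rank-two terms.* The coefficients of $\hat R$ converge to those of $\tilde R$, and $\sum_iv(\hat X_i)^2\le Cn$ w.o.p. So it suffices to prove $\sum_id_i^2=o(n)$, where $d_i=v(X_i)-v(\hat X_i)$.

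The variables $d_i^2\mathbb 1\{X_i\in\mathcal G\}$ are independent, have mean $o(1)$, and are bounded by $Cn^{1-2\delta'}$. Their sum is $o(n)$ w.o.p., by Bernstein's inequality. For $i\in\mathcal E$ we have $|d_i|\le\sqrt n\,t_i^2+Cn^{1/2-\delta}$, so these rows also contribute $o(n)$. ∎

*Proof of Proposition 6.2.* Fix $i\ne i'$, and call a product $x_{ij}x_{i'j}$ large if its modulus exceeds $\sqrt n$. Each product is large with probability $O(n^{-2})$. So with probability $1-O(n^{-3})$, no pair of rows has five large products.

By Bernstein's inequality, the other products sum to at most $L\sqrt n/2$ in modulus w.o.p. Hence, if $|[X_i,X_{i'}]|>L$, some large product has modulus at least $|X_i^TX_{i'}|/8$. Put $y_{ij}=|x_{ij}|^\alpha$ and $\beta=2D/\alpha=(D+1)/3\ge1$. Almost surely, for large $n$,

$$\|K-K^L\|_F^2\le CU_n,\qquad U_n=n^{-3\beta}\sum_{i\ne i'}\sum_j(y_{ij}y_{i'j})^\beta\,\mathbb 1\{|x_{ij}x_{i'j}|>\sqrt n\}.$$

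Suppose first that $\mathbb E|x|^\alpha<\infty$, which covers $D=2$. Let $T_{N,M}$ be the average of $y_{ij}y_{i'j}\mathbb 1\{|x_{ij}x_{i'j}|>M\}$ over $i,i',j\le N$ with $i\ne i'$. By invariance under permutations of rows and of columns, it is a reverse martingale in $N$. Its almost sure limit decreases to zero as $M\to\infty$, because its mean does. Since $\beta\ge1$, we have $U_n\le CT_{\max(n,p),M}^\beta$ for $n\ge M^2$. Thus $U_n\to0$ almost surely.

Now let $D>2$, so that $\beta>1$, and assume only (2). Let $y,y'$ be independent copies of $|x|^\alpha$. By (2) and Remark 2.3, there is a bounded function $\omega(s)\to0$ such that

$$s^3\,\mathbb P[yy'>s^3,\ y\vee y'\le s^2]\le\omega(s),\qquad \sup_{t\ge s^2}t\,\mathbb P[y>t]\le\omega(s).$$

Taking $s=n$, we see that with probability tending to one all $y_{ij}\le n^2$ and all $y_{ij}y_{i'j}\le n^3$. For $s\le n$,

$$\mathbb P[yy'>s^3,\ y\vee y'\le n^2]\le\frac{\omega(s)+C\,\mathbb E[y;\,s^2<y\le n^2]}{s^3}\le\frac{C\omega(s)(1+\log(n/s))}{s^3}.$$

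Integrate this tail bound and substitute $s=nu$. The expectation of $U_n$ on the preceding event is at most

$$C\int_0^1u^{3\beta-4}\,\omega(nu)\,\big(1+\log(1/u)\big)\,du .$$

Since $3\beta-4>-1$, this tends to zero by dominated convergence. ∎

*Proof of Theorem 2.7.* Propositions 6.1 and 6.2 give $\|\tilde K-H\|\to0$ and $\|K-H-\hat R\|\to0$ in the required modes. Apply Proposition 5.1 and Weyl's inequality.

If all moments of $x$ are finite, then w.o.p. no entry exceeds $n^{1/4}$, so $U_n=0$ and every $t_i=0$. All other failure probabilities above are summable, so the coupling plays no role. ∎

## 7. Necessity of the moment conditions

*Proof of Theorem 2.8(1).* Since $x$ is not constant, there is $c>0$ with $\mathbb P[|x-u|\ge c]\ge c$ for all $u$. Condition on a row $X_i$ that has an entry of modulus above $M\sqrt n$. The variables $[X_i,X_{i'}]$, $i'\ne i$, are then independent, and each has modulus at least $cM$ with probability at least $c$.

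Except with exponentially small probability, row $i$ of $K$ therefore has squared norm at least $(c\gamma/2)\inf_{|t|\ge cM}k(t)^2$. This exceeds $C_0^2$ for large $M$. A union bound over $i$ gives $\mathbb P[\max_{i,j}|x_{ij}|>M\sqrt n]\to0$. Hence $np\,\mathbb P[|x|>M\sqrt n]\to0$, which is the claim. ∎

*Proof of Theorem 2.8(2).* The norm dominates every entry. So for some $C_1$, with probability tending to one, $|X_i^TX_{i'}|\le C_1n^{3/\alpha}$ for all $i\ne i'$. Put $t_n=(C_1+1)n^{3/\alpha}$. Let $\mathcal A_j$ be the event that $|x_{ij}x_{i'j}|>t_n$ for some $i\ne i'$, and let $\pi=\mathbb P[\mathcal A_1]$.

On $\mathcal A_j$, choose such a pair using column $j$ only. By Chebyshev's inequality, the other columns contribute more than $n^{3/\alpha}$ to its inner product with conditional probability at most $n^{-1/D}$. Using the first $n'=\min(n,\lceil1/\pi\rceil)$ columns, we obtain

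$$1-e^{-n'\pi}-n'\pi\,n^{-1/D}\le o(1).$$

Since $n'\pi\le2$, this forces $n'\pi\to0$, and hence $n\pi\to0$.

Two entries above $\sqrt{t_n}$ in the first column imply $\mathcal A_1$. So $\pi\ge c\min(1,p\,\mathbb P[|x|>\sqrt{t_n}])^2$, which gives $\mathbb P[|x|>t]=o(t^{-\alpha})$.

For $t\in[t_n,t_{n+1}]$, let $\mathcal N$ count the pairs of entries in the first column that satisfy the event in (2). Both members of such a pair exceed $t^{1/3}$ in modulus, and $p\,\mathbb P[|x|>t^{1/3}]\to0$. Therefore

$$\mathbb E\mathcal N^2\le\mathbb E\mathcal N\,\big(1+2p\,\mathbb P[|x|>t^{1/3}]+\mathbb E\mathcal N\big)\le\mathbb E\mathcal N\,(2+\mathbb E\mathcal N).$$

It follows that $\pi\ge\mathbb P[\mathcal N>0]\ge\mathbb E\mathcal N/(2+\mathbb E\mathcal N)$. Thus $n\mathbb E\mathcal N\to0$, uniformly in $t$. Since $n\binom p2\asymp t^\alpha$, this is (2). ∎

*Proof of Theorem 2.8(3).* Here $k(t)=at+c_2(t^2-1)$ with $c_2\ne0$. By part (1), $\mathbb E|x|^3<\infty$. Expand

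$$\begin{aligned}(K\mathbf 1)_1={}&c_2\frac{p-1}nv(X_1)+\frac a{\sqrt n}\sum_{i\ge2}[X_1,X_i]\\&+\frac{c_2}{n^{3/2}}\sum_{i\ge2}\sum_{j\ne j'}x_{1j}x_{1j'}x_{ij}x_{ij'}+\frac{c_2}{n^{3/2}}\sum_{i\ge2}\sum_jx_{1j}^2(x_{ij}^2-1).\end{aligned}$$

The second and third terms have bounded second moments. Given $X_1$, the fourth is a sum of independent centered variables. By the von Bahr–Esseen inequality, its absolute moment of order $3/2$ is $O(n^{-1/4})$.

Suppose that $\mathbb Ex^4=\infty$, and let $\psi$ be the characteristic function of $x^2$. Fatou's lemma gives $(1-|\psi(u)|^2)/u^2\to\infty$ as $u\to0$. So the characteristic function of $v(X_1)$ tends to zero at every nonzero point, and $|v(X_1)|\to\infty$ in probability.

Then $|(K\mathbf 1)_1|\to\infty$ in probability. By exchangeability, for each $M$ the fraction of indices with $|(K\mathbf 1)_i|\le M$ tends to zero in mean. Hence $\|K\|^2\ge\|K\mathbf 1\|^2/p\to\infty$ in probability, a contradiction. ∎

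## Appendix A. Concentration inequalities

The first lemma follows the decoupling and Khintchine argument of [18, 13]. We include a proof of the form used here.

**Lemma A.1.** *Let $Z_1,\dots,Z_p$ be i.i.d. Let $g$ be a symmetric kernel with $|g|\le M$ and $\sup_Y\mathbb Eg(Y,Z_1)^2\le\sigma^2$. Then w.o.p.*

$$\big\|\big(g(Z_i,Z_l)\mathbb 1\{i\ne l\}\big)_{i,l}\big\|\le C\big(p\|g\|_{\rm op}+\sigma\sqrt p\log p+M\log^2p\big).$$

*Proof.* Write $\|\cdot\|_q$ for the $L^q$ norm of the operator norm, and let $q\ge\max(2,\log p)$. For fixed vectors $\phi_1,\dots,\phi_p$ in a Hilbert space and random signs $\epsilon_i$, Rudelson's inequality [19], applied in their span, states that

$$\Big\|\sum_i\epsilon_i\phi_i\otimes\phi_i\Big\|_q\le C\sqrt q\,\max_i\|\phi_i\|\,\Big\|\sum_i\phi_i\otimes\phi_i\Big\|^{1/2}.$$

For bounded i.i.d. vectors, symmetrization and Cauchy–Schwarz then give

$$\Big\|\sum_i\phi_i\otimes\phi_i\Big\|_q\le2p\,\|\mathbb E\phi_1\otimes\phi_1\|+Cq\,\big\|\max_i\|\phi_i\|^2\big\|_q.\tag{14}$$

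A matrix with zero diagonal is four times the average of its restrictions to $I\times I^c$ over all subsets $I$. So the matrix in the lemma has $L^q$ norm at most $4\|\Gamma\|_q$, where $\Gamma=(g(Z_i,Z_l'))_{i,l}$ and $Z'$ is an independent sample.

Given $Z$, the columns of $\Gamma$ are i.i.d., and their second moment matrix is the Gram matrix of the functions $g(Z_i,\cdot)$. By (14), this Gram matrix has $L^q$ norm at most $2p\|g\|_{\rm op}^2+Cq\sigma^2$. By the scalar case of (14) and $p^{1/q}\le e$, the largest squared column norm has $L^q$ norm at most $C(p\sigma^2+qM^2)$. Applying (14) to the columns,

$$\|\Gamma\Gamma^T\|_q\le C\big(p^2\|g\|_{\rm op}^2+pq\sigma^2+q^2M^2\big).$$

Take $q=\log^2p$ and use Markov's inequality. ∎

**Lemma A.2.** *Let $Y$ have independent coordinates in $[-B,B]$, where $B\ge1$. Let $F$ be real and $C^2$ on $[-B,B]^n$, with $\|\nabla F\|\le\ell_1$ and $|\partial_j^2F|\le\ell_2$ for all $j$. Then w.o.p.*

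$$|F(Y)-\mathbb EF(Y)|\le CB^2(\ell_1+\sqrt n\,\ell_2)\log n .$$

*Proof.* Let $\Delta_j(Y)$ be the largest change in $F$ obtainable by altering $y_j$. Taylor's theorem gives $\Delta_j\le2B|\partial_jF|+2B^2\ell_2$. Hence $\sum_j\Delta_j^2\le W:=8B^4(\ell_1^2+n\ell_2^2)$ everywhere. By [4, Theorem 6.7], such a bound implies $\mathbb P[|F-\mathbb EF|>t]\le2e^{-t^2/(2W)}$. ∎

Finally, let $F$ be a symmetric function of $p$ i.i.d. rows, and let $F'$ be a function of the first $p-1$. Each Doob martingale difference of $F$ has $L^q$ norm at most $2\|F-F'\|_q$. Burkholder's inequality therefore gives, for each fixed $q\ge2$,

$$\|F-\mathbb EF\|_q\le C_q\sqrt p\,\|F-F'\|_q.\tag{15}$$
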